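# A Saturable Atom at a Fixed Distance from a Mirror is a Universal Reservoir Computer with a Linear Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

Ehlers et al. proved that an atom in front of a mirror is a universal reservoir computer when the atom is treated as linear, the readout is polynomial, and the mode number, spectrum and clock are chosen anew for each target and accuracy. They left the saturable atom open. We prove universality for the two-level atom with exact delayed feedback, at any input strength, with a readout linear in the mean homodyne signal. Only the readout weight is adjusted to the task. The mirror distance, phase, decay rates and detuning are arbitrary and fixed, and so is the clock, provided each input lasts at least one round trip. The one addition is an arbitrarily weak periodic pump, without which the output is odd in the input. Almost every Brownian waveform serves as the pump, as does a generic smooth one. With a Brownian pump, each polynomial target is computed to root-mean-square error $\epsilon$ from $\epsilon^{-2-o(1)}$ shots, and the exponent 2 is optimal.

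## 1 Introduction

Can a physical system that is never adjusted approximate every fading-memory map? Reservoir computing fixes the dynamics and trains only a readout, but its universality theorems usually let the dynamics change with the task.

This is the case for linear filters with polynomial readouts [2], echo-state networks [3], dissipative quantum systems [4] and linear quantum networks [5,6]. Fixed universal reservoirs are known as infinite-dimensional feature maps [7,8]. For small quantum devices, recent work separates Kerr feedback from Gaussian reservoirs [9] and quantifies which features a given reservoir makes measurable [10].

The closest result is that of Ehlers et al. [1] on an atom in front of a mirror. Their theorem replaces the atom by a linear transducer and reads out powers of a quadrature. For memory depth $M$ and accuracy $\epsilon$, it uses $M$ modes, a designed comb whose spacing is exponential in $M$, and a period of order $M\ln M+\ln\epsilon^{-1}$. Their variant for generic spectra also needs at least $M$ modes and a growing period. They ask whether universality extends to the saturable atom, and whether the time and shot costs can be made optimal.

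We answer the first question for the delay model of the device, which is the model behind their matrix-product-state simulations. The geometry and the clock are fixed once, and the readout is linear. We also answer part of the second question: the period is constant, and the number of shots has the optimal exponent in $\epsilon$.

> **Box 1 | The mechanism in plain terms.** Through the mirror, the atom is driven by its own state one round trip earlier, which was driven by the state before that. These earlier states form a chain, and each past input acts on at least one member. A pump whose waveform varies within the period acts differently on neighbouring members. Because the atom saturates, the pump and the inputs mix along the chain, and products of past inputs appear in the time dependence of the outgoing field. A linear filter can extract any such product and cancel the unknown state of the device.

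The proof uses several known ideas. The cascade of past copies is due to Grimsmo [11] and was extended to correlation functions in [12]. That control can spread along a chain comes from Burgarth et al. [13]. That Lie brackets generate polynomials in unknown parameters comes from ensemble control and observability [14,15]. We also use the Chen–Fliess expansion [16] and the idea of a universal input [17,18]. The pump plays the role of the mask in classical delay reservoirs [19]. The new step is an exact identity, Proposition 2, which represents every polynomial in the inputs independently of the state of the device.

## 2 Results

### 2.1 Delay model of the saturable reservoir

Let $e_0=1$, let $e_1,e_2,e_3$ be the Pauli matrices, and put $\sigma_\pm=(e_1\pm ie_2)/2$. With the rotating-wave approximation and flat coupling, the Hamiltonian is [1,11,20]

$$
H(t)=H_A(t)+i\Big[\big(\sqrt{\gamma_L}\,a^\dagger(t)+\sqrt{\gamma_R}\,e^{i\phi}a^\dagger(t-\tau)\big)\sigma_--\mathrm{h.c.}\Big],
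\tag{1}
$$

where $H_A=\frac12(\Omega_1e_1+\Omega_2e_2+\Delta e_3)$ and $[a(t),a^\dagger(s)]=\delta(t-s)$. Here $\tau$ is the round-trip delay, $\phi$ its phase, and $\Delta$ the detuning. We also allow a lossy mirror with amplitude reflectivity $r$. Methods gives the precise definition of the dynamics. Until it is switched on, the device is at rest, with the atom in its ground state and the field in vacuum.

As in [1], input and measurement windows alternate with period $T=T_{\rm on}+T_{\rm off}$. The drive vanishes in the measurement windows $[kT,kT+T_{\rm off})$. In the input windows it is

$$
(\Omega_1,\Omega_2)(t)=(\eta u_k,0)+p(t-kT+T_{\rm on}),\qquad kT-T_{\rm on}\le t<kT.
\tag{2}
$$

The first term is the rectangular encoding of [1], with $|u_k|\le u_{\max}$. The second is the *pump*, a continuous waveform $p:[0,T_{\rm on}]\to\mathbb R^2$ that is the same in every period and every shot.

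The outgoing field obeys the input–output relation [21]

$$
a_{\rm out}(t)=a_{\rm in}(t)+\sqrt{\gamma_R}\,e^{i\phi}\sigma_-(t)+r\sqrt{\gamma_L}\,\sigma_-(t-\tau),
\tag{3}
$$

with $a_{\rm in}$ in vacuum. The detector measures one fixed quadrature, with mean $\mu(t)=\langle e^{-i\theta}a_{\rm out}(t)+\mathrm{h.c.}\rangle$. The output is

$$
\hat y_k=\int_0^{T_{\rm off}}W(t)\,\mu(kT+t)\,dt,
\tag{4}
$$

and the real weight $W\in L^2(0,T_{\rm off})$ is the only trained object.

### 2.2 Universality at arbitrary saturation

A *fading-memory target* is a real continuous function $y$ on $[-u_{\max},u_{\max}]^{\mathbb Z_-}$ with the product topology. Write $y_k=y(u_k,u_{k-1},\dots)$. Let $\delta_{MN}$ be its uniform distance from the polynomials of degree at most $N$ in the last $M$ inputs. By the Stone–Weierstrass theorem, $\delta_{MN}\to0$ as $M,N\to\infty$.

We say that a bound holds *after $k_*$ periods* if it holds for every input sequence, every $k$, and every switch-on time at or before $(k-k_*)T$. A device is *universal* if, for every target and every $\epsilon>0$, there are $W$ and $k_*$ such that $|y_k-\hat y_k|\le\epsilon$ after $k_*$ periods.

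**Theorem 1 (Universality of one fixed saturable device).** *Fix any $\gamma_L,\gamma_R,\tau>0$, any $r\in(0,1]$, any real $\phi,\Delta,\theta$ and $\eta\neq0$, and any clock with $T_{\rm on}\ge\tau$ and $T_{\rm off}>0$.*

*(a) For almost every planar Brownian path $B$ on $[0,T_{\rm on}]$ and every $\beta>0$, the device with pump $p=\beta B$ is universal. More precisely, for every target, all $M,N$ and every $\nu>0$, there are $C$ and $k_*$ such that each $\epsilon\in(0,1]$ admits a weight with*

$$
|y_k-\hat y_k|\le\delta_{MN}+\epsilon\quad\text{after }k_*\text{ periods},
\qquad \|W\|_2\le C\epsilon^{-\nu}.
\tag{5}
$$

*The exceptional null set of paths depends only on $\tau$, $T_{\rm on}$ and $T_{\rm off}$.*

*(b) The smooth pumps that make the device universal contain a dense $G_\delta$ subset of $C^\infty([0,T_{\rm on}];\mathbb R^2)$. In particular, there are such pumps arbitrarily close to zero.*

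The theorem has no weak-drive, non-resonance or stability hypothesis. It includes the dark-state geometry $\phi=\pi$, $r=1$, $\gamma_L=\gamma_R$, $\Delta=0$. The bound is uniform in the switch-on time. It therefore covers left-infinite inputs, since every limit point of $\hat y_k$ as the switch-on time tends to $-\infty$ satisfies it.

The constant $C$ depends on the device, the pump, the target, $M$, $N$ and $\nu$. We do not estimate its growth in $M$ and $N$, which may be very fast. Its independence of $\epsilon$ controls the measurement cost. A *shot* is one independent run with the same inputs and pump.

**Corollary 1 (Optimal shot exponent).** *In the setting of Theorem 1(a), let $y$ be a nonconstant polynomial target.*

*(a) For every $\nu>0$, averaging a linear filter of the homodyne record over $O(\epsilon^{-2-\nu})$ shots estimates $y_k$ with root-mean-square error at most $\epsilon$, uniformly in the input. This holds after a number of periods independent of $\epsilon$.*

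*(b) Every estimator with this accuracy needs at least $c\,\epsilon^{-2}$ shots for small $\epsilon$, with $c>0$. This holds even for joint measurements on the atom and the entire field of all shots.*

### 2.3 Three devices that are not universal

The next statement shows that the devices of [1] cannot satisfy Theorem 1 at a fixed mode number. It also shows that neither the pump nor the mirror can be dropped.

**Proposition 1.**

*(a) For the target $\sum_{m=0}^{2K}u_{k-m}^2$, every $K$-mode linear-transducer device of [1] has uniform error at least $u_{\max}^2/2$, whatever its spectrum, clock and readout order.*

*(b) If $p=0$, the output (4) has uniform error at least $u_{\max}^2/2$ for the target $u_k^2$, even if a constant is added to it.*

*(c) If $r=0$, no pump makes the device universal.*

## 3 Discussion

The two-level nonlinearity and the delay are together enough for universality. Table 1 compares the resources with those of the earlier theorem.

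| | Theorem 1 of [1] | Theorem 1 here |
|---|---|---|
| Atom | linear transducer | two-level, any saturation |
| Readout | moments up to order $N$ | mean of one quadrature |
| Geometry | $M$ modes, spacing exponential in $M$ | fixed and arbitrary |
| Period | grows with $M$ and $\ln\epsilon^{-1}$ | any fixed $T>\tau$ |
| Additional drive | none | one fixed weak pump |
| Shots for a polynomial target | expressed through weight norms | $\epsilon^{-2-o(1)}$ |

*Table 1. Resources used by the two theorems.*

Our result concerns the flat-coupling model (1). We do not treat the saturable atom coupled to a finite comb, which also appears in [1]. The weights use shorter time scales as the accuracy improves, so finite bandwidth will limit an experiment. We claim neither practical efficiency nor a quantum advantage.

The optimal dependence of the shot count on $M$ and $N$ remains open. So do the questions of whether a constant pump suffices and whether $T_{\rm on}\ge\tau$ can be removed.

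## 4 Methods

### 4.1 Time-bin definition of the dynamics

Equation (1) is understood as the continuum limit of a time-bin circuit [11,20]. Let $h=\tau/d$ with $d\ge2$ an integer. Each bin $n$ carries a bosonic mode $a_n$, initially in vacuum. Step $n$ consists of three operations, in this order:

1. The first pass of bin $n$, given by $\exp[\sqrt{\gamma_Lh}\,(a_n^\dagger\sigma_--\mathrm{h.c.})]$.
2. The second pass of bin $n-d$, given by $\exp[\sqrt{\gamma_Rh}\,(e^{i\phi}a_{n-d}^\dagger\sigma_--\mathrm{h.c.})]$.
3. The atomic unitary $\exp[-ihH_A(nh)]$.

Between its passes, each bin meets a fresh vacuum mode on a beam splitter that retains amplitude $r$. Lemma 1 shows that the atomic correlation functions converge as $h\to0$. The limit is the Dyson series of (1) with the vacuum contracted out, which is the cascade solution of [11]. No excitation number is truncated.

### 4.2 Logic of the universality proof

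Correlations at the times $t,t-\tau,t-2\tau,\dots$ obey an exact linear equation on a half-infinite chain. Expanding the signal over a short interval gives iterated integrals of the pump, multiplied by expectations of nested commutators on that chain.

For each polynomial $Q$, we find a combination of these commutators equal to $Q(u)$ times a trace-preserving map on the present atom. Its expectation is exactly $Q(u)$ in every state, so there is no memory tail to estimate.

Finally, a generic pump has short intervals on which the iterated integrals are linearly independent functions of time. A dual basis on such an interval supplies the weight.

# Supplementary Information

## S.1 The chain equation

Let $\mathsf E$ be the algebra of complex-linear maps on $2\times2$ matrices. Define the following elements of $\mathsf E$:

$$
\ell(x)\rho=x\rho,\qquad \ell'(x)\rho=\rho x,\qquad \hat x\rho=[x,\rho],\qquad R_k=-\tfrac i2\hat e_k,
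$$

$$
\mathcal D\rho=\sigma_-\rho\sigma_+-\tfrac12\{\sigma_+\sigma_-,\rho\}.
$$

Place a copy of $\mathsf E$ on each *site* $j=0,1,2,\dots$, and write $A^{(j)}$ for $A$ on site $j$. A *local operator* is an element of the tensor product over finitely many sites. Its norm $\|\cdot\|$ is the $\ell^1$ norm of its coefficients in the basis of tensor products of the maps $\ell(e_a)\ell'(e_b)$.

For $Z=\prod_jA_j^{(j)}$, define $F_n^h(Z)$ as follows. Run the circuit, apply $A_j$ to the atom just before step $n-jd$, and take the total trace at the end. The circuit can start at any time before all insertions and the switch-on, because the state of rest is invariant. Extend $F_n^h$ linearly. The basis maps and all circuit operations preserve the trace norm, so

$$
|F_n^h(Z)|\le\|Z\|.
$$

Put $\gamma=\gamma_L+\gamma_R$ and $c=r\sqrt{\gamma_L\gamma_R}\,e^{-i\phi}$. Define

$$
\Lambda=\gamma\mathcal D+\Delta R_3,\qquad
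V=-c\,\hat\sigma_+\otimes\ell(\sigma_-)+\bar c\,\hat\sigma_-\otimes\ell'(\sigma_+).
$$

Let $V_j$ be $V$ with its first factor on site $j-1$ and its second on site $j$. The chain generator is the formal sum

$$
\mathcal L(t)=\sum_{j\ge0}\big[\Lambda+\Omega_1(t-j\tau)R_1+\Omega_2(t-j\tau)R_2\big]^{(j)}+\sum_{j\ge1}V_j.
\tag{S1}
$$

If $Z$ is supported on sites $\le J$, then $[Z,\mathcal L(t)]$ is a finite sum supported on sites $\le J+1$. It involves the drive only at sites $\le J$.

**Lemma 1 (Chain equation).** *For a bounded, piecewise continuous drive, the limit $F_t(Z)=\lim_{h\to0}F^h_{\lfloor t/h\rfloor}(Z)$ exists, and*

$$
|F_t(Z)|\le\|Z\|,\qquad
F_t(Z)-F_s(Z)=\int_s^tF_{t'}\big([Z,\mathcal L(t')]\big)\,dt'.
\tag{S2}
$$

**Proof.** *Tracing out a bin.* A bin meets the atom in two time slots and nowhere else. Expand both passes into sums of products of atomic and field operators. Tracing out the bin and its loss mode then leaves an element $G\in\mathsf E\otimes\mathsf E$, with one factor in each slot.

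We compute $G$ by letting the passes act on two separate atoms, with lowering operators $s_1$ for the first pass and $s_2$ for the second. The Kraus operator for no photon is

$$
1-h\big(\tfrac12\gamma_Ls_1^\dagger s_1+\tfrac12\gamma_Rs_2^\dagger s_2+c\,s_2^\dagger s_1\big)+O(h^2).
$$

Those for one photon in the bin and one in the loss mode are, up to $O(h^{3/2})$,

$$
\sqrt h\,\big(r\sqrt{\gamma_L}\,s_1+\sqrt{\gamma_R}\,e^{i\phi}s_2\big),\qquad
\sqrt{h(1-r^2)\gamma_L}\;s_1.
$$

Those for two photons are $O(h)$, and there are no others. With the later slot written first, this gives

$$
G=1+h\,(\gamma_R\mathcal D\otimes1+\gamma_L1\otimes\mathcal D+V)+O(h^2).
$$

A bin that makes only one pass during the run contributes $1+h\gamma_L\mathcal D+O(h^2)$ or $1+h\gamma_R\mathcal D+O(h^2)$.

*The limit.* The circuit now consists of $O(1/h)$ gates, each of the form $1+O(h)$. Expand each gate about the identity. By the basis expansion defining the norm, the terms with $k$ non-identity gates have total modulus at most $C^k\|Z\|/k!$, where $C$ does not depend on $h$.

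For fixed $k$, these terms form a Riemann sum, up to $O(h)$. The integrand depends only on the drive values and on the time order of the slots and insertions. It is therefore bounded, and continuous off finitely many hyperplanes. Dominated convergence in $k$ gives the limit, and the norm bound passes to it.

*Shifting the insertions.* Let $Z$ be supported on sites $\le J$, and stop the circuit after step $n$. Let $G_j$ be the gate of bin $n-jd$. It acts on sites $j-1$ and $j$, except that $G_0$ acts on site $0$ only. Let $U_j$ be conjugation by the atomic unitary of step $n-jd$. On site $j\le J$ the order of operations is $G_j$, then $G_{j+1}$, then $U_j$. Hence

$$
\mathcal G=U_0\cdots U_J\,G_{J+1}\cdots G_1G_0
$$

consists of the complete steps $n-jd$ for $j\le J$, together with the first operation of step $n-(J+1)d$.

The rest of the circuit defines a linear functional $\Phi$ on operators on sites $\le J+1$. It satisfies $F_n^h(Z')=\Phi(\mathcal GZ')$ for every such operator $Z'$, and $F_{n+1}^h(Z)=\Phi(Z\mathcal G)$. For small $h$, therefore,

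$$
F_{n+1}^h(Z)=F_n^h(\mathcal G^{-1}Z\mathcal G)=F_n^h(Z)+hF_n^h\big([Z,\mathcal L(nh)]\big)+O(h^2).
$$

Summing over $n$ and applying dominated convergence proves (S2). ∎

For $A\in\mathsf E$, we have $F_t(A^{(j)})=\operatorname{Tr}[A\rho(t-j\tau)]$, where $\rho$ is the reduced atomic state. Put $x_\vartheta=e^{-i\vartheta}\sigma_-+e^{i\vartheta}\sigma_+$. Equation (3) gives

$$
\mu(t)=F_t(O),\qquad
O=\sqrt{\gamma_R}\,\ell(x_{\theta-\phi})^{(0)}+r\sqrt{\gamma_L}\,\ell(x_\theta)^{(1)}.
\tag{S3}
$$

## S.2 Proof of universality

### Roadmap and notation

Sections S.2.1–S.2.3 prove the exact identity. Section S.2.4 converts it into a weight, and Section S.2.5 chooses the pump.

By periodicity, take $k=0$. Fix $t_*\in(0,T_{\rm off})$ such that no time $t_*-j\tau$ is an endpoint of a window. This excludes only countably many values.

Call site $j$ *driven* if $t_*-j\tau$ lies in an input window, and let $u_{-m(j)}$ be the input of that window. Two sites $j,j'$ are in the same *class* if $(j-j')\tau\in T\mathbb Z$. Sites in one class see the same pump, and either all of them are driven or none is. The classes are singletons if $\tau/T$ is irrational, and residue classes otherwise. The assumptions on the clock give two facts.

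- **(F1)** Every $m\ge0$ equals $m(j)$ for some driven site $j$, because $T_{\rm on}\ge\tau$.
- **(F2)** Neighbouring sites lie in different classes, because $0<\tau<T$.

For a class $\mathcal C$, write

$$
A[\mathcal C]=\sum_{j\in\mathcal C}A^{(j)},\qquad
(A\otimes X)[\mathcal C]=\sum_{j\in\mathcal C,\ j\ge1}A^{(j-1)}X^{(j)}.
$$

If $\mathcal C\ne\{0\}$, then $\mathcal C^-=\{j-1:j\in\mathcal C,\ j\ge1\}$ is again a class. By (F2), the pairs $\{j-1,j\}$ with $j\in\mathcal C$ are disjoint. Commutators of these sums can therefore be computed pair by pair.

Treat the inputs as indeterminates, so that local operators have coefficients in $\mathbb C[u_0,u_{-1},\dots]$. The generator without the pump is

$$
\mathcal L_0=\sum_{j\ge0}\Lambda^{(j)}+\sum_{j\ge1}V_j+\eta\sum_{j\ \rm driven}u_{-m(j)}R_1^{(j)}.
$$

Define the maps

$$
\mathcal X_0Z=[Z,\mathcal L_0],\qquad \mathcal X_\alpha Z=\big[Z,R_i[\mathcal C]\big],
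$$

where a *pump label* $\alpha=(\mathcal C,i)$ consists of a driven class and an index $i\in\{1,2\}$. For a word $w=\alpha_1\cdots\alpha_k$ in $0$ and the pump labels, put $\mathcal X_w=\mathcal X_{\alpha_k}\cdots\mathcal X_{\alpha_1}$.

Let $\mathcal S$ be the span of all $\mathcal X_wO$, including $O$ itself. The span is over $\mathbb C$, because a readout cannot depend on the inputs.

Let $\mathfrak g$ be the set of formal sums $\mathcal K$ of bounded range along the chain such that $[\mathcal S,\mathcal K]\subset\mathcal S$. By the Jacobi identity, $\mathfrak g$ is a complex Lie algebra. It contains $\mathcal L_0$, and it contains $R_1[\mathcal C]$ and $R_2[\mathcal C]$ for every driven class.

### S.2.1 The algebra of one site

Identify $\mathsf E$ with the $4\times4$ matrices through the matrix units

$$
E_{ab}\rho=\tfrac12e_a\operatorname{Tr}(e_b\rho),\qquad 0\le a,b\le3.
$$

An element of $\mathsf E$ is *traceless* if this matrix is. Put $P=E_{11}+E_{22}+E_{33}$. With $k$ ranging over $1,2,3$, define

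$$
\mathfrak r=\operatorname{span}\{R_k\},\quad
\mathfrak a=\operatorname{span}\{R_1,R_2\},\quad
\mathfrak t=\operatorname{span}\{E_{k0}\},\quad
\mathfrak t^*=\operatorname{span}\{E_{0k}\}.
$$

Let $\mathfrak s\cong\mathfrak{sl}_3$ be the traceless matrices supported on the indices $1,2,3$. Its antisymmetric part is $\mathfrak r$, a simple Lie algebra with $[R_1,R_2]=R_3$ and cyclic permutations.

Direct calculation gives

$$
\ell(e_k)=E_{k0}+E_{0k}+iR_k,\qquad \ell'(e_k)=E_{k0}+E_{0k}-iR_k,
$$

$$
\mathcal D=-E_{30}-\tfrac23P-\tfrac12\big(E_{33}-\tfrac13P\big).
\tag{S4}
$$

It follows that

$$
V\in\sum_{k=1,2}A_k\otimes(E_{k0}+E_{0k})+\mathfrak a\otimes\mathfrak r,
\tag{S5}
$$

where

$$
A_1=\tfrac12(-c\hat\sigma_++\bar c\hat\sigma_-),\qquad
A_2=\tfrac i2(c\hat\sigma_++\bar c\hat\sigma_-).
$$

Since $c\ne0$, the maps $A_1,A_2$ form a basis of $\mathfrak a$.

### S.2.2 Spreading the pump along the chain

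**Lemma 2 (Local operations).** *For every class $\mathcal C$, the algebra $\mathfrak g$ contains $X[\mathcal C]$ for all $X\in\mathfrak s+\mathfrak t$. It also contains $(A\otimes X)[\mathcal C]$ for all $A\in\mathfrak a$ and all traceless $X\in\mathsf E$.*

**Proof.** We first assume that $\mathfrak r[\mathcal C]\subset\mathfrak g$, which holds for driven classes. We prove the conclusions for $\mathcal C$ and then show that the assumption passes to $\mathcal C^-$.

Write $\mathcal L_0$ as a sum of products of one-site factors. By (F2), each term has at most one factor on $\mathcal C$. The commutator of $A[\mathcal C]$ with the term replaces that factor $X$ by $[A,X]$, and vanishes if there is no such factor.

Now let $\Pi$ be a noncommutative polynomial, without constant term, in maps $\operatorname{ad}A$ with $A[\mathcal C]\in\mathfrak g$. Define $\Pi_{\mathcal C}\mathcal L_0$ by applying $\Pi$ to the factor on $\mathcal C$ in each term and deleting the terms that miss $\mathcal C$. The preceding paragraph shows that $\Pi_{\mathcal C}\mathcal L_0\in\mathfrak g$.

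*Step 1: damping gives $\mathfrak s$.* The Casimir operator $\mathsf C=-\sum_k(\operatorname{ad}R_k)^2$ on $\mathsf E$ has eigenvalue $0$ on $E_{00}$ and $P$. It has eigenvalue $2$ on $\mathfrak r+\mathfrak t+\mathfrak t^*$, and eigenvalue $6$ on the symmetric part of $\mathfrak s$. For $\Pi=\mathsf C(\mathsf C-2)/24$, equations (S4) and (S5) give

$$
\Pi_{\mathcal C}\mathcal L_0=-\tfrac\gamma2\big(E_{33}-\tfrac13P\big)[\mathcal C].
$$

The symmetric part of $\mathfrak s$ is irreducible under $\mathfrak r$. Hence $\mathfrak s[\mathcal C]\subset\mathfrak g$.

*Step 2: separating the links.* As a module over $\mathfrak s$,

$$
\mathsf E=\mathfrak s\oplus\mathfrak t\oplus\mathfrak t^*\oplus\mathbb CE_{00}\oplus\mathbb CP.
$$

The summands are the adjoint, standard and dual representations of $\mathfrak{sl}_3$ and two trivial ones.

We use the density theorem [22]: a unital complex algebra acting on finitely many pairwise non-isomorphic, finite-dimensional irreducible modules maps onto the direct sum of their endomorphism algebras. Thus $\Pi$ can be chosen to act as any linear map on $\mathfrak t$, as any linear map on $\mathfrak t^*$, and as zero on the other summands. It has no constant term because it vanishes on the trivial module. Then

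$$
\Pi_{\mathcal C}\mathcal L_0=-\gamma(\Pi E_{30})[\mathcal C]+\sum_{k=1,2}\big(A_k\otimes(\Pi E_{k0}+\Pi E_{0k})\big)[\mathcal C].
$$

The five images under $\Pi$ in this formula can be prescribed independently. So $\mathfrak g$ contains $\mathfrak t[\mathcal C]$, and it contains $(A\otimes X)[\mathcal C]$ for $A\in\mathfrak a$ and $X\in\mathfrak t+\mathfrak t^*$. The remaining traceless $X$ come from

$$
\big[E_{k0}[\mathcal C],(A\otimes E_{0l})[\mathcal C]\big]=\big(A\otimes(E_{kl}-\delta_{kl}E_{00})\big)[\mathcal C].
$$

*Step 3: moving to the next site.* Take $X=\operatorname{diag}(1,1,-1,-1)$ and $Y=\operatorname{diag}(1,-1,1,-1)$. The matrices $X$, $Y$ and $XY$ commute, are traceless, and square to $1$. Hence

$$
[R_1\otimes X,R_2\otimes X]=R_3\otimes1,
$$

$$
\big[[R_1\otimes X,R_2\otimes Y],R_1\otimes XY\big]=R_2\otimes1.
$$

By Step 2, it follows that $\mathfrak r[\mathcal C^-]\subset\mathfrak g$ whenever $\mathcal C\ne\{0\}$.

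By (F1), there are driven sites of arbitrarily large index. Downward induction on the index gives the assumption, and hence the conclusions, for every class. ∎

### S.2.3 The exact identity

For a site $i$ in the class $\mathcal C$, let $\mathcal P_i$ be the set of polynomials $f$ for which there are polynomials $(f_j)_{j\in\mathcal C}$ with $f_i=f$ and

$$
\sum_{j\in\mathcal C}f_jR^{(j)}\in\mathfrak g\qquad\text{for all }R\in\mathfrak r.
\tag{S6}
$$

It is enough to check (S6) for one nonzero $R$, because $\mathfrak r$ is simple and $\mathfrak r[\mathcal C]\subset\mathfrak g$.

**Lemma 3 (Transport of the inputs).** *The set $\mathcal P_0$ contains every polynomial in the inputs.*

**Proof.** Each $\mathcal P_i$ is a vector space and contains $1$. It is closed under products, since $[fR_1,f'R_2]=ff'R_3$.

Let $i$ be a driven site with class $\mathcal C$, and let $\mathcal C^+$ be the class of $i+1$. By (S5) and Lemma 2, both $V[\mathcal C]$ and $V[\mathcal C^+]$ belong to $\mathfrak g$. Together they contain every link that touches $\mathcal C$, each exactly once. Therefore

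$$
\big[R_3[\mathcal C],\,\mathcal L_0-V[\mathcal C]-V[\mathcal C^+]\big]
=[R_3,\Lambda][\mathcal C]+\eta\sum_{j\in\mathcal C}u_{-m(j)}R_2^{(j)}.
$$

By (S4), $[R_3,\Lambda]=0$. Since $\eta\ne0$, we obtain $u_{-m(i)}\in\mathcal P_i$.

Next let $i\ge1$ be any site, with class $\mathcal C$, and suppose that (S6) holds. The maps $\ell(e_2)$ and $\ell(e_3)$ are traceless, with $[R_1,\ell(e_2)]=\ell(e_3)$ and $\ell(e_3)^2=1$. By Lemma 2, $\mathfrak g$ contains

$$
\Big[\Big[\sum_{j\in\mathcal C}f_jR_1^{(j)},\,(R_1\otimes\ell(e_2))[\mathcal C]\Big],\,(R_2\otimes\ell(e_3))[\mathcal C]\Big]
=\sum_{j\in\mathcal C,\ j\ge1}f_jR_3^{(j-1)}.
$$

Thus $\mathcal P_i\subset\mathcal P_{i-1}$. By (F1), the unital algebra $\mathcal P_0$ contains every $u_{-m}$. ∎

**Proposition 2 (State-independent identity).** *For every polynomial $Q$, there are an integer $n\ge1$ and finitely many constants $c_w\in\mathbb C$ such that the operator $Z_Q=\sum_{|w|\le n}c_w\mathcal X_wO$ satisfies*

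$$
F_t(Z_Q)=Q(u)
\tag{S7}
$$

*for every time, input sequence, pump and switch-on time.*

**Proof.** Put $x=x_{\theta-\phi}$, so that $\operatorname{Tr}x=0$ and $x^2=1$. The map $\Theta\rho=\frac12x\operatorname{Tr}\rho$ lies in $\mathfrak t=[\mathfrak r,\mathfrak t]$. By Lemmas 2 and 3, $\mathfrak g$ contains a sum $\mathcal K=\sum_jf_j\Theta^{(j)}$ over the class of site $0$, with $f_0=Q/\sqrt{\gamma_R}$.

Site $1$ is not in that class. Equation (S3) therefore gives

$$
Z_Q:=[O,\mathcal K]=Q(u)\,[\ell(x),\Theta]^{(0)}\in\mathcal S.
$$

For every $\rho$,

$$
\operatorname{Tr}\big([\ell(x),\Theta]\rho\big)=\tfrac12\operatorname{Tr}(x^2)\operatorname{Tr}\rho-\tfrac12\operatorname{Tr}(x)\operatorname{Tr}(x\rho)=\operatorname{Tr}\rho.
$$

Applying this to the atomic state $\rho(t)$ proves (S7). ∎

### S.2.4 From commutators to weights

Fix an order $L$, and let $\mathcal A_L$ be the finite set of pump labels whose class meets $\{0,\dots,L+1\}$. Words now have their letters in $\{0\}\cup\mathcal A_L$.

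Choose an open interval $J_L\subset(0,T_{\rm off})$ around $t_*$ with two properties. For $j\le L+1$, each interval $J_L-j\tau$ lies inside one window. For sites in different classes, these intervals are disjoint modulo $T$. Both properties hold if $J_L$ is short enough.

For $\alpha=(\mathcal C,i)\in\mathcal A_L$ and $t\in J_L$, let $p_\alpha(t)$ be component $i$ of the periodic pump at time $t-j\tau$, where $j\in\mathcal C$. Suppose that the device was switched on at or before $-(L+1)T$. Then, for $Z$ supported on sites $\le L+1$,

$$
[Z,\mathcal L(t)]=\Big(\mathcal X_0+\sum_{\alpha\in\mathcal A_L}p_\alpha(t)\mathcal X_\alpha\Big)Z,\qquad t\in J_L.
\tag{S8}
$$

For an integrable function $v:[0,1]\to\mathbb R^{\mathcal A_L}$, put $v_0=1$. For a word $w=\alpha_1\cdots\alpha_k$, define

$$
I_w(x)=\int_{0<x_k<\dots<x_1<x}v_{\alpha_1}(x_1)\cdots v_{\alpha_k}(x_k)\,dx_1\cdots dx_k,
$$

with $I_\emptyset=1$. Let $\lambda_L(v)$ be the least eigenvalue of the Gram matrix of $(I_w)_{|w|\le L}$ in $L^2(0,1)$. It depends continuously on $v\in L^1$.

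The next lemma is a version of the universal-input principle [17,18]. We include its proof.

**Lemma 4 (Independent iterated integrals).** *There is a smooth $v$, compactly supported in $(0,1)$, with $\lambda_L(v)>0$.*

**Proof.** Let $\mathcal T$ be the real free associative algebra on $z_0$ and the $z_\alpha$, modulo words longer than $L$. The element $S(x)=\sum_{|w|\le L}I_w(x)z_{\alpha_1}\cdots z_{\alpha_k}$ is invertible and solves

$$
S'=\Big(z_0+\sum_\alpha v_\alpha z_\alpha\Big)S.
$$

Among piecewise constant $v$ on intervals $[0,x_*]$ with $x_*<1$, choose one that maximizes the dimension of $U=\operatorname{span}\{S(x):x\le x_*\}$. By maximality, every short piecewise constant continuation keeps $S$ in $U$. Thus

$$
e^{s_k\zeta_k}\cdots e^{s_1\zeta_1}S(x_*)\in U
$$

for all small $s_i\ge0$, where each $\zeta_i$ is $z_0$ or some $z_0+z_\alpha$.

The left side is a polynomial in the $s_i$. Its coefficient of $s_1\cdots s_k$ gives $\zeta_k\cdots\zeta_1S(x_*)\in U$. The products $\zeta_k\cdots\zeta_1$, including the empty one, span $\mathcal T$. Since $S(x_*)$ is invertible, $U=\mathcal T$, so the functions $I_w$ are linearly independent. Extend $v$ by zero and approximate it in $L^1$ by smooth compactly supported functions. ∎

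**Lemma 5 (Construction of the weight).** *Let $Q$ be a real polynomial, let $n$ be as in Proposition 2, and fix $L\ge n$ and $C_0,\xi>0$. Suppose that $0<\delta,\kappa\le1$, that $[t,t+\delta]\subset J_L$, and that*

$$
p_\alpha(t+\delta x)=f_\alpha(t+\delta x)+\kappa v_\alpha(x),\qquad 0\le x\le1,\quad\alpha\in\mathcal A_L.
$$

*Assume that the $f_\alpha$ are smooth, that $|p_\alpha|\le C_0$ and $\|f_\alpha\|_{C^L}\le C_0$ on this interval, and that $\lambda_L(v)\ge\xi$. Then there is a real weight supported in $[t,t+\delta]$ such that, after $L+1$ periods,*

$$
|\hat y_0-Q(u)|\le C\,\delta^{L+1}(\kappa\delta)^{-n},\qquad
\|W\|_2\le C\,\delta^{-1/2}(\kappa\delta)^{-n}.
\tag{S9}
$$

*The constant depends only on $Q,L,C_0,\xi,u_{\max}$ and the parameters fixed in Theorem 1.*

**Proof.** On smooth operator-valued functions $Z(s)$, define

$$
\mathcal Y_0=\partial_s+\mathcal X_0+\sum_\alpha f_\alpha(s)\mathcal X_\alpha,\qquad \mathcal Y_\alpha=\mathcal X_\alpha.
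$$

Define $\mathcal Y_w$ in the same way as $\mathcal X_w$. If $Z(s)$ is supported on sites $\le L+1$, then (S2) and (S8) give, almost everywhere,

$$
\frac d{ds}F_s(Z)=F_s(\mathcal Y_0Z)+\sum_\alpha(p_\alpha-f_\alpha)(s)\,F_s(\mathcal Y_\alpha Z).
$$

For $|w|\le L+1$, the function $\mathcal Y_wO$ is supported on sites $\le|w|+1$. It involves at most $L$ derivatives of the $f_\alpha$, so its norm is at most $C$. Integrating the last equation $L+1$ times, starting from $Z=O$, gives

$$
\mu(t+\delta x)=\sum_{|w|\le L}\delta^{|w|}\kappa^{|w|'}I_w(x)\,F_t\big((\mathcal Y_wO)(t)\big)+O(\delta^{L+1}).
\tag{S10}
$$

Here $|w|'$ is the number of nonzero letters of $w$. The remainder is uniform in the input and the switch-on time, by the norm bound in (S2).

We next express $Z_Q$ through the coefficients in (S10). A word of length at most $n$ with a pump label outside $\mathcal A_L$ annihilates $O$, because the supports do not meet. Such words can be dropped from $Z_Q$.

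Each remaining $\mathcal X_wO$ is a combination of the $\mathcal Y_{w'}O$ with $|w'|\le|w|$, with coefficients that are polynomials in the derivatives of the $f_\alpha$ of order less than $|w|$. This follows by induction on $|w|$. Appending a pump label is immediate. For the letter $0$, note that $\mathcal X_wO$ does not depend on $s$, so

$$
\mathcal X_0\mathcal X_wO=\Big(\mathcal Y_0-\sum_\alpha f_\alpha\mathcal Y_\alpha\Big)\mathcal X_wO,
$$

and use $\mathcal Y_0(gZ)=g'Z+g\mathcal Y_0Z$ for scalar functions $g$. Evaluating at $s=t$, we obtain

$$
Z_Q=\sum_{|w|\le n}d_w\,(\mathcal Y_wO)(t),\qquad |d_w|\le C,
$$

where the numbers $d_w$ do not depend on the inputs.

Let $(I_w^*)$ be the basis dual to $(I_w)_{|w|\le L}$ within their span. Then $\|I_w^*\|_2\le\xi^{-1/2}$. Set

$$
W(t+\delta x)=\delta^{-1}\sum_{|w|\le n}(\operatorname{Re}d_w)\,\delta^{-|w|}\kappa^{-|w|'}I_w^*(x),
$$

and set $W=0$ elsewhere. Then

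$$
\|W\|_1\le C(\kappa\delta)^{-n},\qquad \|W\|_2\le C\delta^{-1/2}(\kappa\delta)^{-n}.
$$

The functions $\mu$ and $I_w^*$ are real. Pairing $W$ with (S10) therefore gives

$$
\hat y_0=\operatorname{Re}F_t(Z_Q)+O\big(\delta^{L+1}(\kappa\delta)^{-n}\big).
$$

Proposition 2 completes the proof. ∎

### S.2.5 Choice of the pump

**Proof of Theorem 1(a).** Fix $L$. By Lemma 4, there is $\xi_L>0$ for which $\{v:\lambda_L(v)>\xi_L\}$ is a nonempty open set of continuous paths starting at zero. Wiener measure has full support on such paths, so this set has probability $\pi_L>0$.

For $\delta=2^{-q}$, place at least $|J_L|/\delta-1$ intervals $[t,t+\delta]$ with disjoint interiors in $J_L$. On each of them, put

$$
v_\alpha(x)=\frac{p_\alpha(t+\delta x)-p_\alpha(t)}{\beta\sqrt\delta}.
$$

These paths do not depend on $\beta$. They are independent standard Brownian motions, across both labels and intervals. Indeed, by the choice of $J_L$, they use different components of $B$ or increments over non-overlapping intervals.

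The probability that no interval has $\lambda_L(v)>\xi_L$ is thus at most $(1-\pi_L)^{2^q|J_L|-1}$ for large $q$. This is summable in $q$. By the Borel–Cantelli lemma, almost surely such an interval exists for every $L$ and all sufficiently large $q$, with a threshold depending on $L$ and the path. This event depends only on $\tau$ and the clock. Fix a path in it.

Let $Q$ be a polynomial attaining $\delta_{MN}$, and take $n$ from Proposition 2. Given $\nu$, choose $L\ge n$ so large that

$$
b:=L+1-\frac{3n}2\ \ge\ \frac{3n+1}{2\nu}.
$$

Apply Lemma 5 with the constant functions $f_\alpha=p_\alpha(t)$ and with $\kappa=\beta\sqrt\delta$. For every sufficiently small dyadic $\delta$, it gives

$$
|\hat y_0-Q(u)|\le C\delta^{b},\qquad \|W\|_2\le C\delta^{-(3n+1)/2}.
$$

Choose the largest such $\delta$ with $C\delta^b\le\epsilon$. It is at least a constant multiple of $\epsilon^{1/b}$, so $\|W\|_2\le C'\epsilon^{-\nu}$. This proves (5) with $k_*=L+1$. Universality follows because $\delta_{MN}\to0$. ∎

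**Proof of Theorem 1(b).** For a monomial $Q$ and an integer $q\ge1$, let $\mathcal U(Q,q)$ be the set of smooth pumps for which some $W$ and $k_*$ approximate $Q$ within $1/q$. We show that its interior is dense.

Fix a smooth pump $p^0$ and an integer $l\ge0$. Take $n$ from Proposition 2, and put $L=(l+2)n$. Take $v$ from Lemma 4, and put $\xi=\lambda_L(v)/2$ and $\kappa=\delta^{l+1}$. Modify the pump by setting

$$
p_\alpha(t_*+\delta x)=p^0_\alpha(t_*+\delta x)+\kappa v_\alpha(x),\qquad 0\le x\le1,\quad \alpha\in\mathcal A_L,
$$

and leaving it unchanged elsewhere. For small $\delta$, different classes modify disjoint subintervals of the input window. Hence $p$ is well defined and smooth, and $\|p-p^0\|_{C^l}=O(\delta)$.

Lemma 5 applies with $f_\alpha=p_\alpha^0$ and with $C_0$ independent of $\delta$. It gives an error of at most

$$
C\delta^{L+1-(l+2)n}=C\delta.
$$

By continuity of $\lambda_L$, the lemma applies with the same $f$, $\delta$, $\kappa$ and $\xi$ to every pump sufficiently close to $p$ in the uniform norm. So $p$ is an interior point of $\mathcal U(Q,q)$ once $\delta$ is small. Since $p^0$ and $l$ were arbitrary, the interior is dense.

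By Baire's theorem, the countably many interiors have a dense $G_\delta$ intersection. For a pump in this intersection, sums of weights approximate every polynomial, and hence every fading-memory target. ∎

## S.3 The shot budget

**Proof of Corollary 1.** (a) One shot measures

$$
\int_0^{T_{\rm off}} W(t)\big(e^{-i\theta}a_{\rm out}(t)+\mathrm{h.c.}\big)\,dt,
$$

whose mean is $\hat y_0$. By (3), this observable is a vacuum quadrature with second moment $\|W\|_2^2$, plus an operator of norm at most $(\sqrt{\gamma_L}+\sqrt{\gamma_R})\|W\|_1$.

Apply the observable to the joint state vector and use the triangle inequality. Whatever the correlation between the two parts, the second moment is at most

$$
\big[1+(\sqrt{\gamma_L}+\sqrt{\gamma_R})\sqrt{T_{\rm off}}\,\big]^2\|W\|_2^2.
$$

Use Theorem 1(a) with $\delta_{MN}=0$, accuracy $\epsilon/2$ and exponent $\nu/2$. The average over $N_{\rm shots}$ shots has mean-square error at most $\epsilon^2/4+C\epsilon^{-\nu}/N_{\rm shots}$. This proves (a).

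(b) Some partial derivative of $y$ is nonzero at an interior point. For small $\epsilon$, there are therefore inputs $u,u'$ that differ in one coordinate by $O(\epsilon)$ and satisfy $|y(u)-y(u')|\ge6\epsilon$.

Let $\Psi,\Psi'$ be the resulting pure states of the atom, field and loss modes in one shot. The two evolutions differ only in the atomic drive during one window. Hence

$$
\|\Psi-\Psi'\|\le\tfrac12|\eta|T_{\rm on}\|u-u'\|_\infty=O(\epsilon),
$$

uniformly in the bin width. The squared trace distance between the states of all the shots is

$$
1-|\langle\Psi,\Psi'\rangle|^{2N_{\rm shots}}\le N_{\rm shots}\|\Psi-\Psi'\|^2.
$$

An estimator with root-mean-square error at most $\epsilon$ lies at distance less than $3\epsilon$ from the true value with probability at least $8/9$, by Markov's inequality. Its distributions under $u$ and $u'$ therefore have total variation distance at least $7/9$. This cannot exceed the trace distance, so $N_{\rm shots}$ is at least a positive constant times $\epsilon^{-2}$. ∎

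## S.4 The obstructions

**Proof of Proposition 1.** (a) In the linear-transducer limit, the state at the start of a measurement window is coherent. Its amplitude $\zeta(u)\in\mathbb C^K$ is real-linear in the input history [1, Supplement Sec. S.2].

The histories supported on the $2K+1$ lags of the target form a real space of dimension $2K+1$. This space contains a nonzero $u$ with $\zeta(u)=0$. Scale it so that $\|u\|_\infty=u_{\max}$. The device gives the same output on $u$ and on $0$, while the target values differ by at least $u_{\max}^2$.

(b) Conjugation by the parity of the total excitation number fixes the state of rest and the undriven dynamics. It reverses the signs of the drive and of the outgoing field. For $p=0$, the signal is therefore odd in $u$. With any added constant, the output satisfies

$$
\hat y(u)+\hat y(-u)-2\hat y(0)=0.
$$

For the target $u_k^2$ at $u_k=u_{\max}$, the same combination equals $2u_{\max}^2$. The uniform error is thus at least $u_{\max}^2/2$.

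(c) If $r=0$, then $V=0$. In a measurement window, Lemma 1 gives

$$
\langle\sigma_-(kT+t)\rangle=e^{-(\gamma/2+i\Delta)t}\langle\sigma_-(kT)\rangle.
$$

For each switch-on time, all outputs therefore lie in a real space of functions of the input of dimension at most two. Universality would give such spaces containing arbitrarily good approximations to three fixed, linearly independent targets. This is impossible, because linear independence is an open condition. ∎
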